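\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb, enumitem, mathtools}
\usepackage[bookmarks, bookmarksnumbered, linktocpage, urlcolor = cyan]{hyperref}

\begin{document}

\title{The Sharp Convergence Rate of the One-Hop Transfer Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Jiang and Wen~\cite{jiang-wen} bounded the number of rounds of the one-hop transfer algorithm by $\mathcal{O}(N\kappa\log\frac1\varepsilon)$, for $N$ pools with liquidity heterogeneity $\kappa$ and tolerance $\varepsilon$. They left the true dependence on $\kappa$ open. We prove that the unmodified algorithm stops within $4N\log_2\frac\kappa\varepsilon+13N$ rounds. For all $\kappa\geq\kappa_0(N)$ and $\varepsilon\leq\frac13$, we construct smooth instances that take at least $4(N-12)\log_2\frac\kappa\varepsilon$ rounds. Hence the dependence on $\kappa$ is an additive logarithm that cannot be removed, and the constant $4$ is optimal. For constant-product pools, we prove a bound free of $\kappa$.
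\end{abstract}

\section{Introduction}
A swap usually returns more when it is split among several Automated Market Makers (AMMs), and finding the best split is a convex problem \cite{angeris-routing,diamandis-routing}. The transfer algorithm of Jiang et al.~\cite{jiang} solves its one-hop case on-chain. It repeatedly moves input from the most expensive pool to the cheapest one, and it chooses the amount by halving. Jiang and Wen~\cite{jiang-wen} proved that each round multiplies the objective gap by at most $1-\frac{3}{32\kappa N}$, which gives $\mathcal{O}(N\kappa\log\frac1\varepsilon)$ rounds. They carried this rate over to arbitrage in \cite{continuation}, and to our knowledge it is the best one known.

The same choice of pair appears in the training of support vector machines \cite{keerthi}. Ramesh et al.~\cite{ramesh} proved a linear rate for it under a sum constraint, and their iteration bound is also proportional to a condition number. The allocation problem itself can be solved at logarithmic cost by other methods, such as Hochbaum's scaling algorithm \cite{hochbaum} or bisection on the common price \cite{xi-moallemi}. Those analyses do not cover the iterates of the transfer algorithm, which has no common step size and restarts its search in every round.

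The experiment in \cite{jiang-wen} led its authors to suggest that the number of rounds is almost independent of $\kappa$, or at worst logarithmic in it. We settle this question and also determine the leading constant. Let $T(N,\kappa,\varepsilon)$ be the worst-case number of rounds, from a greedy initialization until the algorithm's own stopping test succeeds. All logarithms are in base $2$. We prove
\begin{equation*}
    4(N-12)\log\frac\kappa\varepsilon\;\leq\;T(N,\kappa,\varepsilon)\;\leq\;4N\log\frac\kappa\varepsilon+13N.
\end{equation*}
The upper bound holds for all $\kappa$ and all $\varepsilon\leq1$, and the lower bound for $\kappa\geq\kappa_0(N)$ and $\varepsilon\leq\frac13$. We also show that the objective gap is reduced by a factor $\varepsilon$ in $\mathcal{O}(N\log\frac{2\kappa}{\varepsilon})$ rounds.

The upper bound rests on a property of the halving rule: after a donor overshoots, all its later donations are less than half as large. The proof shows that the contraction of the price gap is governed by the variation of curvature \emph{within} each pool, and not by differences \emph{between} pools. This explains why $\kappa$ had no visible effect in the experiment of \cite{jiang-wen}.

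Section~\ref{sec:background} describes the algorithm. Section~\ref{sec:main-result} proves the upper bounds and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:experiment} returns to the experiment, and Section~\ref{sec:discussion} discusses what remains open.

\section{Background} \label{sec:background}
We use the model of \cite{jiang,jiang-wen}. A trader sells an amount $X>0$ through $N\geq2$ pools. Pool $i$ has a differentiable \textit{trading function} $E_i$ on $[0,X]$ with $E_i'>0$, and its \textit{price} is $P_i\coloneqq1/E_i'$. The problem is
\begin{equation*}
    \text{maximize}\quad F(\mathbf{x})=\sum_{i=1}^NE_i(x_i)\qquad\text{subject to}\quad x_i\geq0,\quad\sum_{i=1}^Nx_i=X.
\end{equation*}
We assume that there are $0<\mu\leq L$ such that, for all $i$ and $0\leq x<y\leq X$,
\begin{equation} \label{eqn:curvature}
    \mu(y-x)\leq E_i'(x)-E_i'(y)\leq L(y-x).
\end{equation}
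For twice differentiable $E_i$, this is the hypothesis $\mu\leq-E_i''\leq L$ of \cite{jiang-wen}. The \textit{liquidity heterogeneity} is $\kappa\coloneqq L/\mu$.

Round $k=0,1,\ldots$ starts from an allocation $\mathbf{x}=\mathbf{x}^{(k)}$. It selects a \textit{donor} and a \textit{receiver},
\begin{equation*}
    D\in\arg\max_{i:\,x_i>0}P_i(x_i),\qquad R\in\arg\min_iP_i(x_i),
\end{equation*}
with ties broken arbitrarily. If $\frac{P_D-P_R}{P_D}<\varepsilon$, the algorithm stops and the round is not counted. Otherwise it moves $\delta=2^{-j}x_D$ from $D$ to $R$, where $j\geq1$ is the least integer for which the transfer is \textit{legitimate}:
\begin{equation} \label{eqn:legitimacy}
    P_R(x_R+\delta)\leq P_D(x_D-\delta).
\end{equation}
Such a $j$ exists by continuity.

\begin{definition}[Admissible allocation]
    An allocation $\mathbf{x}$ is admissible if $P_i(0)\leq\min_jP_j(x_j)$ for every $i$ with $x_i>0$.
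\end{definition}
We always assume that $\mathbf{x}^{(0)}$ is admissible. This covers the greedy initializations assumed in \cite{jiang-wen}, which hand out the input in one or more portions, each to the currently cheapest pool. Indeed, a pool is the cheapest when it gets its first portion, and the minimum price does not fall afterwards.

Selection and legitimacy only compare prices. They are therefore unchanged if each $P_i$ is replaced by $q_i=\psi\circ P_i$ for one continuous, strictly increasing $\psi$.
\begin{definition}[Price scale]
    Such a family $(q_i)$ is a price scale if there are $0<\mu_i\leq L_i$ with
    \begin{equation*}
        \mu_i(y-x)\leq q_i(y)-q_i(x)\leq L_i(y-x)\qquad(0\leq x<y\leq X).
    \end{equation*}
    Its within-pool heterogeneity is $\bar\kappa\coloneqq\left(\prod_iL_i/\mu_i\right)^{1/N}$.
\end{definition}
The \textit{standard scale} is $q_i=-E_i'$. In it we may take $\mu\leq\mu_i\leq L_i\leq L$, so $\bar\kappa\leq\kappa$.

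\section{Main result} \label{sec:main-result}
Fix a price scale. At the start of round $k$, write
\begin{equation*}
    \ell_k\coloneqq q_R(x_R),\qquad u_k\coloneqq q_D(x_D),\qquad g_k\coloneqq u_k-\ell_k.
\end{equation*}
In the standard scale, $g_k$ is the donor-receiver gap of \cite{jiang-wen}. The \textit{objective gap} is $h^{(k)}\coloneqq F(\mathbf{x}^*)-F(\mathbf{x}^{(k)})$, where $\mathbf{x}^*$ is the optimum. We write $\log^+t=\max\{0,\log t\}$.

The nesting of price intervals in the first lemma was already used in \cite{jiang-wen}.
\begin{lemma}[Nesting] \label{lemma:nesting}
    We have $[\ell_{k+1},u_{k+1}]\subseteq[\ell_k,u_k]$, and every $\mathbf{x}^{(k)}$ is admissible. If pool $i$ donates in round $k$, all its later allocations are strictly smaller than $x_i^{(k)}$. If it receives, they are all strictly larger.
\end{lemma}
\begin{proof}
    By Eqn \eqref{eqn:legitimacy}, the two prices changed in round $k$ satisfy
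    \begin{equation} \label{eqn:inside}
        \ell_k<q_R(x_R+\delta)\leq q_D(x_D-\delta)<u_k.
    \end{equation}
    This gives the inclusion. Admissibility is preserved because $\ell_{k+1}\geq\ell_k$ and $q_R(0)\leq\ell_k$.

    Let $i$ take part in round $k$. Each later allocation of $i$ is produced by some round $k'\geq k$ in which $i$ takes part. By Eqn \eqref{eqn:inside}, its price lies in $(\ell_{k'},u_{k'})\subseteq(\ell_k,u_k)$. The last two claims follow since $q_i$ is increasing. \qed
\end{proof}
The next lemma uses the exact form of the halving rule.
\begin{lemma}[Overshoot lemma] \label{lemma:overshoot}
    Suppose that a pool donates $\delta$, and that it is the receiver the next time it takes part in a round. Then each of its later donations is smaller than $\delta/2$.
\end{lemma}
\begin{proof}
    Let the donation take the allocation from $x$ to $y=(1-2^{-j})x$. Let a later one take it from $x'$ to $y'=(1-2^{-j'})x'$. The pool has donated at $x$ and received at $y$, so Lemma~\ref{lemma:nesting} gives $y<y'<x'<x$. Hence
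    \begin{equation*}
        1-2^{-j'}=\frac{y'}{x'}>\frac yx=1-2^{-j}.
    \end{equation*}
    Since $j$ and $j'$ are integers, $j'\geq j+1$. Thus $2^{-j'}x'<2^{-j-1}x=\delta/2$. \qed
\end{proof}
We now count the rounds pool by pool.
\begin{lemma}[Counting lemma] \label{lemma:counting}
    Suppose that rounds $0,\ldots,T-1$ are executed and that $0<\Delta\leq g_{T-1}$. Put $W_i\coloneqq\min\{X,g_0/\mu_i\}$. Then
    \begin{equation*}
        T\leq\sum_{i=1}^N\left(4\log^+\frac{2L_iW_i}{\Delta}+5\right).
    \end{equation*}
\end{lemma}
\begin{proof}
    We consider only rounds $k<T$. Let $\lambda$ be the midpoint of $[\ell_{T-1},u_{T-1}]$, so that
    \begin{equation*}
        \ell_k\leq\lambda-\frac\Delta2,\qquad u_k\geq\lambda+\frac\Delta2.
    \end{equation*}
    Extend each $q_i$ beyond $X$ with slope $\mu_i$. If pool $i$ takes part in round $k$, then $q_i(0)\leq\ell_k<\lambda$; for a donor this is admissibility. So there is a unique $z_i>0$ with $q_i(z_i)=\lambda$. The pool donates only when $x_i>z_i$ and receives only when $x_i<z_i$. At the start of each of its rounds, its \textit{distance} $d_i=|x_i-z_i|$ satisfies
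    \begin{equation*}
        w_i\coloneqq\frac{\Delta}{2L_i}\leq d_i\leq\frac{g_0}{\mu_i}.
    \end{equation*}
    Its prices before and after the round lie in $[\ell_0,u_0]$, so the amount transferred satisfies $\delta\leq W_i$.

    We claim that every round has $d_D\leq2\delta$ or $d_R\leq2\delta$. If $\delta=x_D/2$, the first inequality holds. Otherwise $2\delta$ was rejected. If both inequalities failed, we would have
    \begin{equation*}
        q_R(x_R+2\delta)<\lambda<q_D(x_D-2\delta),
    \end{equation*}
    and $2\delta$ would be legitimate. This proves the claim.

    Consequently, every round is of one of the following kinds for some pool $i$. Put $m_i\coloneqq1+\log^+(W_i/w_i)$. A sequence in $[w_i,W_i]$ in which each term is at most half the previous one has at most $m_i$ terms.
    \begin{enumerate}
        \item \textit{Pool $i$ donates and $d_i/2\leq\delta\leq d_i$.} Here $d_i\leq2\delta\leq X$, so $d_i\in[w_i,W_i]$. The new allocation lies in $[z_i,z_i+d_i/2]$, so the next role of $i$, if any, is donor. By Lemma~\ref{lemma:nesting}, all its later donations start at distance at most $d_i/2$. There are at most $m_i$ such rounds.
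        \item \textit{Pool $i$ receives and $d_i/2\leq\delta\leq d_i$.} By the symmetric argument, there are at most $m_i$ such rounds.
        \item \textit{Pool $i$ donates and $\delta>d_i$.} Here $\delta\in[w_i,W_i]$. The new allocation is below $z_i$, so the next role of $i$, if any, is receiver. By Lemma~\ref{lemma:overshoot}, there are at most $m_i$ such rounds.
        \item \textit{Pool $i$ receives and $\delta>d_i$.} These upward crossings of $z_i$ alternate with the downward crossings of kind 3. There are at most $m_i+1$ of them.
    \end{enumerate}
    Summing $4m_i+1$ over $i$ gives the bound. \qed
\end{proof}
To pass from prices to the objective, we need two estimates. The first is \cite[Lemma 3]{jiang-wen}; we include its short proof under our hypotheses.
\begin{lemma}[Objective estimates] \label{lemma:objective}
    In the standard scale, every executed round $k$ satisfies
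    \begin{equation*}
        \delta>\frac{g_k}{4L},\qquad h^{(k)}-h^{(k+1)}\geq\frac{3g_k^2}{16L}.
    \end{equation*}
    Moreover, every iterate satisfies $h^{(k)}\leq\frac{Ng_k^2}{2\mu}$.
\end{lemma}
\begin{proof}
    Let $\varphi(t)=E_R'(x_R+t)-E_D'(x_D-t)$. Then $\varphi(t)\geq g_k-2Lt$, and $\varphi\geq0$ on $[0,\delta]$. Also $\varphi(2\delta)<0$: either $2\delta$ was rejected, or $2\delta=x_D$ and admissibility gives $E_R'(x_R+x_D)<E_R'(x_R)\leq E_D'(0)$. Hence $\delta>\frac{g_k}{4L}$, and
    \begin{equation*}
        h^{(k)}-h^{(k+1)}=\int_0^\delta\varphi(t)\,dt\geq\int_0^{\frac{g_k}{4L}}(g_k-2Lt)\,dt=\frac{3g_k^2}{16L}.
    \end{equation*}
    By strong concavity and $\sum_i(x_i^*-x_i)=0$,
    \begin{equation*}
        h^{(k)}\leq\sum_i\left[\bigl(E_i'(x_i)-E_R'(x_R)\bigr)(x_i^*-x_i)-\frac\mu2(x_i^*-x_i)^2\right].
    \end{equation*}
    A term with $x_i=0$ is nonpositive. If $x_i>0$, then $|E_i'(x_i)-E_R'(x_R)|\leq g_k$, so the term is at most $g_k^2/(2\mu)$. \qed
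\end{proof}
\begin{theorem}[Convergence rate] \label{thm:main}
    The following hold for every admissible initialization and every way of breaking ties.
    \begin{enumerate}[label=(\alph*)]
        \item For $0<\varepsilon\leq1$, the transfer algorithm stops after at most
        \begin{equation*}
            4N\log\frac\kappa\varepsilon+13N
        \end{equation*}
        rounds.
        \item In every price scale, $g_k\leq2^{9/4}\,\bar\kappa\,2^{-k/(4N)}g_0$.
        \item The objective gap satisfies $h^{(k)}\leq86\,\kappa^3\,2^{-k/(2N)}h^{(0)}$. In particular, $h^{(k)}\leq\eta h^{(0)}$ as soon as $k\geq2N\log\frac1\eta+6N\log\kappa+13N$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    (a) Use the standard scale. In every allocation, some pool $i$ has $x_i\leq X/2$. By Eqn \eqref{eqn:curvature},
    \begin{equation*}
        E_R'(x_R)\geq E_i'(x_i)\geq E_i'(X)+\frac{\mu X}2\geq\frac{\mu X}2.
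    \end{equation*}
    Since $\frac{P_D-P_R}{P_D}=g_k/E_R'(x_R)$, every executed round has $g_k\geq\Delta\coloneqq\varepsilon\mu X/2$. Then $2L_iW_i/\Delta\leq4\kappa/\varepsilon$, and Lemma~\ref{lemma:counting} gives the bound.

    (b) We may assume $k\geq1$ and $g_k>0$. Lemma~\ref{lemma:counting} with $T=k$ and $\Delta=g_k$ gives
    \begin{equation*}
        k\leq\sum_i\left(4\log\frac{2L_ig_0}{\mu_ig_k}+5\right)=4N\log\frac{\bar\kappa g_0}{g_k}+9N,
    \end{equation*}
    which is the claim.

    (c) For $k<N$, it suffices that $h^{(k)}\leq h^{(0)}$. Let $k\geq N$ and use the standard scale. By Lemmas~\ref{lemma:nesting} and~\ref{lemma:objective}, each of the first $N$ rounds gains at least $3g_N^2/(16L)$. So $Ng_N^2\leq\frac{16}3Lh^{(0)}$. Part (b), applied from the admissible allocation $\mathbf{x}^{(N)}$, gives $g_k\leq2^{5/2}\kappa\,2^{-k/(4N)}g_N$. Therefore
    \begin{equation*}
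        h^{(k)}\leq\frac{Ng_k^2}{2\mu}\leq\frac{16\kappa^2}{\mu}\,2^{-k/(2N)}Ng_N^2\leq\frac{256}3\,\kappa^3\,2^{-k/(2N)}h^{(0)}.
    \end{equation*}
    The last statement follows from $2\log86<13$. \qed
\end{proof}
\begin{remark}
    In the proof of (a), Lemma~\ref{lemma:objective} gives $\delta>\varepsilon X/(8\kappa)$. So a round tests at most $\log\frac{8\kappa}{\varepsilon}$ amounts, and the whole run evaluates $\mathcal{O}(N\log^2\frac{2\kappa}{\varepsilon})$ prices.
\end{remark}

\section{Lower bound} \label{sec:lower}
We show that all four kinds of rounds in Lemma~\ref{lemma:counting} can occur at nearly full frequency, in all but a bounded number of pools. We first write down an infinite schedule of transfers. We then fit prices under which the algorithm follows it.

Fix integers $n\geq1$ and $K\geq7$. There are $3n+9$ pools: a source $S$, two shared pools $A$ and $B$, and three \textit{lanes} $\tau\in\{0,1,2\}$. Lane $\tau$ consists of $n$ \textit{oscillators} and two private pools $A_\tau$ and $B_\tau$. Let $\alpha$ and $\sigma$ be negative powers of two. We will take $\alpha$ small in terms of $n$ and $K$, and then $\sigma$ small in terms of $n$, $K$ and $\alpha$. Every scheduled transfer will then move a fraction $2^{-j}$, with $j\geq2$, of the donor's current allocation.

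\paragraph{Filling phase.}
Initially $S$ holds all of $X\coloneqq\frac1{\sigma(1-\alpha)}$. It donates once to each other pool, in the order
\begin{equation*}
    B,\quad A_0,\quad\text{the $3n$ oscillators},\quad A_1,\quad B_0,\ B_1,\ B_2,\quad A_2,\quad A.
\end{equation*}
The fraction donated is $\alpha$ for $A_0$, $2\alpha$ for $A_1$, and $\sigma$ otherwise. These are rounds $0,\ldots,k_0-1$, where $k_0=3n+8$. As $\sigma\to0$, the resulting allocation tends to $1$ for each oscillator, to $\beta\coloneqq\frac1{1-\alpha}$ for $B$, and to $\gamma\coloneqq1-2\alpha$ for each $B_\tau$. For $\alpha\leq\frac18$,
\begin{equation} \label{eqn:drift}
    \beta>1,\qquad\beta+\gamma<2.
\end{equation}

\paragraph{Main phase.}
In each \textit{period} $p=0,1,\ldots$, the oscillators of a lane take one \textit{turn} each, in a fixed order. Put $\omega_p\coloneqq\sigma2^{-pK}$. A move of \textit{size} $v$ in period $p$ transfers the fraction $v\omega_p$ of the donor's current allocation. A turn of oscillator $i$ in lane $\tau$ is the sequence
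\begin{equation*}
    \mathsf a_{K-1},\ldots,\mathsf a_4,\quad(\mathsf b_{K+1},\mathsf c_{K+1},\mathsf d_{K+1}),\ (\mathsf b_K,\mathsf c_K,\mathsf d_K),\ \ldots,\ (\mathsf b_4,\mathsf c_4,\mathsf d_4)
\end{equation*}
of the moves defined in the first three columns of Table~\ref{tab:turn}. A turn has $4K-10$ moves, so a period has $M\coloneqq3n(4K-10)$ moves over all lanes.

\begin{table}[htbp!]
    \centering
    \begin{tabular}{c|c|c||c|c|c}
        \hline
        move & donor $\to$ receiver & size & start & end & doubled\\
        \hline
        $\mathsf a_t$ & $i\to A_\tau$ & $2^t$ & $2^{t+1}-11$ & $2^t-11$ & $-11$\\
        $\mathsf b_t$ & $i\to A$ & $2^t$ & $5$ & $5-2^t$ & $5-2^{t+1}$\\
        $\mathsf c_t$ & $B_\tau\to i$ & $2^{t-1}$ & $5-2^t$ & $5-2^{t-1}$ & $5$\\
        $\mathsf d_t$, $t\geq5$ & $B\to i$ & $2^{t-1}$ & $5-2^{t-1}$ & $5$ & $5+2^{t-1}$\\
        $\mathsf d_4$ & $B\to i$ & $4$ & $-3$ & $1$ & $5$\\
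        \hline
    \end{tabular}
    \caption{The moves of a turn. The last three columns give the approximate position of $i$ before the move, after it, and after a transfer of twice the amount.}
    \label{tab:turn}
\end{table}

The lanes are interleaved as follows. Call each triple $(\mathsf b_t,\mathsf c_t,\mathsf d_t)$ a \textit{cycle}, and number the successive cycles of lane $\tau$, across all its turns, by $m=\tau,\tau+3,\tau+6,\ldots$ The \textit{head} $\mathsf H_m$ of cycle $m$ is its move $\mathsf b_t$, preceded by the $\mathsf a$-moves of the turn if $t=K+1$. Its \textit{tail} $\mathsf T_m$ is $(\mathsf c_t,\mathsf d_t)$. The main phase runs in the order
\begin{equation} \label{eqn:order}
    \mathsf H_0,\ \mathsf H_1,\ \mathsf T_0,\ \mathsf H_2,\ \mathsf T_1,\ \mathsf H_3,\ \mathsf T_2,\ \ldots
\end{equation}
This preserves the order within each lane. Moreover, $\mathsf H_{m+1}$ precedes $\mathsf T_m$, and $\mathsf T_{m+1}$ precedes $\mathsf H_{m+3}$.

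The fractions moved in the main phase sum to $\mathcal{O}(\sigma)$. By induction, its donors always hold less than $2$, and each allocation changes by $\mathcal{O}(\sigma)$ in total during this phase. In particular, the allocation of each pool $i$ converges to some $z_i>0$. The \textit{position} of an oscillator $i$ during its turn in period $p$ is $(x_i-z_i)/\omega_p$.

\begin{lemma}[Positions] \label{lemma:positions}
    For small enough $\alpha$, and then small enough $\sigma$, all positions are within $\frac14$ of the entries of Table~\ref{tab:turn}. Moreover, there is $c>0$ such that in every turn and for $5\leq t\leq K+1$, the start of $\mathsf b_t$ exceeds the start of $\mathsf b_{t-1}$ by at least $c$, and the start of $\mathsf c_{t-1}$ exceeds the start of $\mathsf d_t$ by at least $c$.
\end{lemma}
\begin{proof}
    At any time, $x_i-z_i$ is the net amount that $i$ has yet to give away. Suppose first that each move of size $v$ transferred exactly $v\omega_p$. The net outflow in a turn would be $(2^K-16+4)\omega_p$. Each turn would then start at position
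    \begin{equation*}
        \frac{2^K-12}{1-2^{-K}}=2^K-11-\frac{11}{2^K-1}.
    \end{equation*}
    All positions would differ from the table by $\frac{11}{2^K-1}<\frac1{10}$.

    The actual amount is $v\omega_px_D$, and $x_D=1+\mathcal{O}(\alpha+\sigma)$ throughout the main phase. The sum of the idealized amounts of $i$ from period $p$ on is $\mathcal{O}(\omega_p)$. So the positions change by $\mathcal{O}(\alpha+\sigma)$, with a constant depending only on $n$ and $K$. This proves the first claim.

    The two differences in the second claim are the net outflow of $\mathsf b_t,\mathsf c_t,\mathsf d_t$ and the net inflow of $\mathsf d_t,\mathsf b_{t-1}$, in units of $\omega_p$. As $\sigma\to0$, they tend to $2^{t-1}(2-\gamma-\beta)$ and $2^{t-1}(\beta-1)$, uniformly in $p$. Both limits are positive by Eqn \eqref{eqn:drift}. \qed
\end{proof}
Next we fit the prices. Put $\theta\coloneqq2^{-K/M}$.
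\begin{lemma}[Interpolation] \label{lemma:interpolation}
    For $\alpha$ as above and small enough $\sigma$, there are functions $q_i$ on $[0,\infty)$, with all difference quotients in some interval $[\mu_0,L_0]\subset(0,\infty)$, such that:
    \begin{enumerate}[label=(\roman*)]
        \item at the start of scheduled round $k$, $q_D(x_D)=\theta^k$ and $q_R(x_R)=-\theta^k$;
        \item $q_i(z_i)=0$ for all $i$, $q_S(0)=-2$, and $q_i(\frac32z_i)=2$ for $i\neq S$;
        \item $q_i(z_i+3\omega_p)=\theta^k$ if the turn of oscillator $i$ in period $p$ ends with round $k$;
        \item $q_i(z_i-3\cdot2^K\omega_0)=-\theta^{k_0}$ for every oscillator $i$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Call the points at which values are prescribed \textit{knots}. We check that knots with positive values lie to the right of $z_i$, that knots with negative values lie to the left, and that on each side they move strictly toward $z_i$ as the exponent of $\theta$ increases.

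    The knots at $0$ and $\frac32z_i$ are outermost for small $\sigma$. The source only donates. In the main phase, $A$ and $A_\tau$ only receive, while $B$ and $B_\tau$ only donate. So the claim is clear for all pools but the oscillators.

    For an oscillator we use Lemma~\ref{lemma:positions}. The knots of one turn with positive values are, in order, the starts of the $\mathsf a$-moves near $2^K-11,\ldots,21$, the strictly decreasing starts of the $\mathsf b$-moves near $5$, and the knot at position $3$. In the same units, the next turn starts near $1$. The knots with negative values are the starts of $\mathsf c_{K+1},\mathsf d_{K+1},\mathsf c_K,\ldots,\mathsf c_4,\mathsf d_4$. They increase strictly from about $5-2^{K+1}$ to about $-3$. The first such knot of the next turn lies between $-2$ and $0$ in the same units. The knot in (iv) lies between the allocation $0$ and the knots of the first turn, and its exponent is also between theirs. This proves the claim.

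    Interpolate linearly between consecutive knots, and use slope $1$ beyond the largest one. The resulting $q_i$ are continuous and strictly increasing. To bound their slopes, let implied constants depend on $n,K,\alpha,\sigma$ but not on $p$. All but finitely many segments join a knot of some period $p$ to a knot of period $p$ or $p+1$ on the same side of $z_i$. Such a segment has length $\Theta(2^{-pK})$. For an oscillator this follows from Lemma~\ref{lemma:positions}, and for any other pool the length is a single transfer. The values at its ends are $\pm\theta^k$ and $\pm\theta^{k'}$, with equal signs, where $k\neq k'$ and both exponents are $pM+\mathcal{O}(1)$. They differ by $\Theta(\theta^{pM})=\Theta(2^{-pK})$. Hence the slopes are bounded above and away from zero. \qed
\end{proof}
\begin{lemma}[Realization] \label{lemma:realization}
    With the prices $q_i$, pool $S$ has the best initial price. Started with all input in $S$ and run without its stopping test, the transfer algorithm follows the schedule and never meets a tie.
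\end{lemma}
\begin{proof}
    The first claim follows from (i) and (ii) of Lemma~\ref{lemma:interpolation}. By the same items, the price of a pool at any point of the schedule is determined by its \emph{next} round $k'$. It is $\theta^{k'}$ if the pool donates in that round and $-\theta^{k'}$ if it receives. The price of $S$ after the filling phase is $0$. Thus the scheduled donor and receiver of round $k$ are the unique most expensive and cheapest pools. It remains to show that the scheduled amount $\delta$ is legitimate and that $2\delta$ is not. Larger amounts are then rejected by monotonicity.

    \textit{The amount $\delta$ is legitimate, with strict inequality.} After a filling round other than the last, $S$ is the next donor and so has the highest price. After the last one, $S$ has price $0$ and $A$ has a negative price. After an $\mathsf a$-move or a $\mathsf c$-move, both pools keep their roles in their next rounds, so $q_R<0<q_D$.

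    After the $\mathsf b$-move of cycle $m$, both pools are next receivers: $A$ in $\mathsf H_{m+1}$, and the oscillator in $\mathsf T_m$. By \eqref{eqn:order}, $A$ comes first, so $q_R<q_D<0$. After the $\mathsf d$-move of cycle $m$, both pools are next donors: $B$ in $\mathsf T_{m+1}$, and the oscillator in $\mathsf H_{m+3}$ or later. By \eqref{eqn:order}, $B$ comes first, so $0<q_R<q_D$.

    \textit{The amount $2\delta$ is not legitimate.} We must show $q_D(x_D-2\delta)<q_R(x_R+2\delta)$ in each round $k$.
    \begin{itemize}
        \item In a filling round, $z_R/\delta\to1$ as $\sigma\to0$, so we may assume $2\delta>\frac32z_R$. Then $q_R(2\delta)>2$, whereas $q_S\leq1$ on $[0,X]$.
        \item For $\mathsf b_t$, the doubled position is to the left of a knot with value at most $-\theta^k$. For $t\leq K$, take the start of $\mathsf d_{t+1}$, near $5-2^t$. For $t=K+1$, take the start of $\mathsf d_4$ in the oscillator's previous turn, or the knot in (iv) if $p=0$. Its position is at least $-\frac{13}4\cdot2^K$, which exceeds $\frac{21}4-2^{K+2}$. Hence
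        \begin{equation*}
            q_D(x_D-2\delta)<-\theta^k=q_R(x_R)<q_R(x_R+2\delta).
        \end{equation*}
        \item For $\mathsf d_t$, the doubled position is to the right of a knot with value at least $\theta^k$. For $t\geq5$, take the start of $\mathsf b_t$. For $t=4$, take the knot in (iii). Hence
        \begin{equation*}
            q_D(x_D-2\delta)<q_D(x_D)=\theta^k<q_R(x_R+2\delta).
        \end{equation*}
        \item For $\mathsf a_t$ and $\mathsf c_t$, let $k'$ be the last round of the turn. Let $k''>k'$ be the first round after the turn that involves the private pool of this move. Within the turn, each transfer of that private pool is less than half the previous one, because the fraction halves and the donor's allocation falls. Its remaining transfers in the turn, including the current one, therefore total less than $2\delta$. So $2\delta$ takes it past its knot of round $k''$.

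        For $\mathsf a_t$, the oscillator's doubled position, near $-11$, is to the left of the start of $\mathsf d_4$. Hence
        \begin{equation*}
            q_D(x_D-2\delta)<-\theta^{k'}<-\theta^{k''}<q_R(x_R+2\delta).
        \end{equation*}
        For $\mathsf c_t$, its doubled position, near $5$, is to the right of the knot in (iii). Hence
        \begin{equation*}
            q_D(x_D-2\delta)<\theta^{k''}<\theta^{k'}<q_R(x_R+2\delta).
        \end{equation*}
    \end{itemize}
    This covers all rounds. \qed
\end{proof}
The schedule takes $M/K$ rounds to halve the gap. A change of price scale turns this into a lower bound in both $\varepsilon$ and $\kappa$.
\begin{theorem}[Sharpness] \label{thm:lower}
    For every $N\geq13$ there is $\kappa_0(N)$ with the following property. For all $\kappa\geq\kappa_0(N)$ and $0<\varepsilon\leq\frac13$, there is an instance with $N$ infinitely differentiable trading functions and liquidity heterogeneity at most $\kappa$ on which the transfer algorithm executes at least
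    \begin{equation*}
        4(N-12)\log\frac\kappa\varepsilon
    \end{equation*}
    rounds. The run starts with all input in the pool with the best initial price, and it meets no ties.
\end{theorem}
\begin{proof}
    Take $n=\lfloor(N-9)/3\rfloor$ and $K=10N$. Since $N-11\leq3n\leq N$,
    \begin{equation*}
        \frac MK=3n\left(4-\frac1N\right)\geq4N-45.
    \end{equation*}
    Bring the number of pools up to $N$ by adding at most two empty pools with $q_i(x)=\mu_0x$. They are never selected.

    Let $Q\coloneqq\max_i\max_{[0,X]}|q_i|$ and $C\coloneqq L_0(1+Q)/\mu_0$. These depend only on $N$. For $\kappa\geq2C$, put $\Lambda\coloneqq\kappa/(2C)\geq1$ and define
    \begin{equation*}
        \chi(v)\coloneqq\frac vQ+\max\{-1,\min\{1,\Lambda v\}\},\qquad E_i(x)\coloneqq\int_0^x\bigl(3-\chi(q_i(y))\bigr)\,dy.
    \end{equation*}
    Then $1\leq E_i'\leq5$ on $[0,X]$. Eqn \eqref{eqn:curvature} holds with $\mu=\mu_0/Q$ and $L=L_0(1/Q+\Lambda)$, and $L/\mu\leq C\Lambda=\kappa/2$.

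    Since $\chi$ is strictly increasing, the algorithm follows the schedule until it stops, by Lemma~\ref{lemma:realization}. In round $k$,
    \begin{equation*}
        \frac{P_D-P_R}{P_D}=\frac{2\chi(\theta^k)}{E_R'(x_R)}\geq\frac25\min\{1,\Lambda\theta^k\}.
    \end{equation*}
    This exceeds $\varepsilon$ whenever $\Lambda\theta^k\geq3\varepsilon$. The number of rounds is therefore at least
    \begin{equation*}
        \frac MK\log\frac\Lambda{3\varepsilon}\geq(4N-45)\left(\log\frac\kappa\varepsilon-\log(6C)\right)\geq(4N-48)\log\frac\kappa\varepsilon,
    \end{equation*}
    where the last step holds for $\kappa\geq\kappa_0(N)\coloneqq(6C)^{2N}$.

    Finally, we smooth the functions. The run is finite, so it evaluates each $E_i'$ at finitely many points; add $0$ and $X$ to them. Between two consecutive points, replace $-E_i''$ by $\mu+f$. Here $f\geq0$ is smooth, is compactly supported in the open interval, is at most twice its mean, and has the integral that preserves $E_i'$ at both ends. The new functions are infinitely differentiable, satisfy $\mu\leq-E_i''\leq2L$, and produce the same run. \qed
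\end{proof}
\begin{remark}
    The exponents in Theorem~\ref{thm:main}(b) and (c) are also asymptotically optimal. On the unsmoothed instance with $\Lambda=1$, run without the stopping test, the standard gap satisfies $g_k\geq2\cdot2^{-k/(4N-45)}$ for all $k$. By Lemma~\ref{lemma:objective}, $h^{(k)}\geq\frac3{4L}\,2^{-2k/(4N-45)}$.
\end{remark}

\section{The experiment revisited} \label{sec:experiment}
The experiment in \cite{jiang-wen} uses ten constant-product pools, five with reserves $(100,100)$ and five with reserves $(100s,100s)$, and $X=100$. It reports between $70$ and $90$ rounds for values of $s$ from $2$ to $1000$, while $\kappa$ grows from $8$ to $1003$. We show that no choice of $s$ can make the number of rounds large.

A constant-product pool with input reserve $r_i$, output reserve $r_i'$ and fee factor $f_i\in(0,1]$ has $E_i(x)=\frac{r_i'f_ix}{r_i+f_ix}$.
\begin{corollary}[Constant-product pools] \label{cor:product}
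    On constant-product pools, the transfer algorithm stops after at most
    \begin{equation*}
        4N\log^+\frac X{r\varepsilon}+13N
    \end{equation*}
    rounds, where $r$ is the input reserve of the first donor.
\end{corollary}
\begin{proof}
    Use the scale $q_i(x)=\sqrt{P_i(x)}=(r_i+f_ix)/\sqrt{r_ir_i'f_i}$. Each $q_i$ is affine, so we may take $L_i=\mu_i$. For the first donor $D$, admissibility gives $q_D(0)\leq\ell_0$. Hence
    \begin{equation*}
        g_0\leq q_D(X)-q_D(0)\leq\frac Xr\,\ell_0.
    \end{equation*}
    An executed round has $1-\ell_k^2/u_k^2\geq\varepsilon$. This implies $u_k\geq(1+\frac\varepsilon2)\ell_k$, so $g_k\geq\Delta\coloneqq\varepsilon\ell_0/2$. Thus $2L_iW_i/\Delta\leq2g_0/\Delta\leq4X/(r\varepsilon)$, and Lemma~\ref{lemma:counting} applies. \qed
\end{proof}
In the experiment $r\geq X$, so there are at most $40\log\frac1\varepsilon+130$ rounds for every $s\geq1$. This worst-case bound is well above the observed counts, but like them it does not grow with $\kappa$.

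\section{Discussion} \label{sec:discussion}
The worst-case number of rounds of the transfer algorithm is $(4+o(1))N\log\frac\kappa\varepsilon$ as $N\to\infty$ with $\kappa\geq\kappa_0(N)$, uniformly in $\varepsilon\leq\frac13$. The constant counts the four ways in which a pool can make progress: it can approach its target from either side, or cross it in either direction.

Both behaviors suggested in \cite{jiang-wen} occur. The logarithm of $\kappa$ is necessary for general trading functions, even at the fixed tolerance $\frac13$, and it is absent for constant-product pools. Theorem~\ref{thm:main}(b) covers the cases in between. For example, a Uniswap v3 pool with positive liquidity has a piecewise affine $\sqrt{P_i}$. In that scale, $L_i/\mu_i$ is the ratio of the largest to the smallest liquidity that the trade can meet in that one pool.

Two questions remain. For fixed $N$, our bounds place the coefficient of $\log\frac\kappa\varepsilon$ between $4N-48$ and $4N$, and we do not know its exact value. Also, the instances of Theorem~\ref{thm:lower} use specially designed curves, so the constant in Corollary~\ref{cor:product} may be improvable.

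\end{document}
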